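\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textbf{Step #1}}:}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Distributed Estimation in Noisy Gaussian Multi-Layer Generalized Linear Models: A Decoupling Principle Under Subquadratic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coupled equations of the multi-layer generalized linear model (ML-GLM) can have several solutions. The least informative one describes message passing, and the thermodynamically dominant one describes the exact minimum mean square error (MMSE) estimator. We ask which solution applies when the weights are divided, by layers or by blocks, among a fixed number of parties that have unlimited computing power but must communicate. We treat feed-forward networks of fixed depth and widths proportional to $N$, with independent Gaussian weights, bounded inputs and activations, and Gaussian noise before each activation. The answer is the least solution that is dominant for each party separately. No interactive protocol with $o(N^2)$ bits estimates any layer better, under any bounded continuous loss, than the scalar Gaussian channels of this solution, and $O(N)$ bits come arbitrarily close. This holds in the presence of an arbitrarily weak Gaussian pilot, for all but countably many pilot strengths. Without a pilot, the lower bound holds with the vanishing-pilot limit of the solution. For generic pilots we also find the optimal error for every fixed speaking order. In a two-layer example, the exact MMSE estimator is almost perfect, while two parties holding one layer each learn almost nothing with subquadratic communication.
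\end{abstract}

\section{Introduction}

We study the recovery of a high-dimensional random input $\bs x^{(1)}$ from the output $\bs y=\bs x^{(L+1)}$ of a multi-layer generalized linear model (ML-GLM) \cite{Manoel},
\begin{equation}
\bs x^{(\ell+1)}\sim \mathcal P_\ell\big(\,\cdot\mid \bs H^{(\ell)}\bs x^{(\ell)}+\sigma_\ell\bs w^{(\ell)}\big),\qquad \ell=1,\dots,L .
\end{equation}
The weights and the noises are Gaussian, and the random activations $\mathcal P_\ell$ act componentwise. Special cases include multiuser detection, receivers with coarse converters, multi-hop relaying, and the inversion of random generative networks.

Extending work of Guo and Verd\'u \cite{GV}, Zhang, Zou and Yang \cite{ZZY} used the replica method to derive a decoupling principle for this model. To each input element, the exact MMSE estimator looks like a scalar Gaussian channel, whose noise level solves a system of coupled equations. They observed that the system may have several solutions. They also regarded the exact estimator as infeasible, and turned to message passing in their Part~II.

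The two extreme solutions are now well understood. The free energy, which selects the dominant solution, was established for one layer in \cite{Barbier}, for two in \cite{Gabrie}, and for any depth with smooth activations in \cite{CX}; see \cite{Reeves} for a formula proposed for trees. The state evolution of multi-layer message passing, which leads to the least solution, was proved in \cite{GB}. For related models, message passing is known to be optimal among first-order methods \cite{CMW} and among low-degree polynomials \cite{MW,FJSW}. These optimality results restrict the form of the computation.

In a multi-layer system, the weights are often stored in different places: each relay knows its own hop, or each processor holds its own layers. A party may then run the exact MMSE estimator on its own part and exchange arbitrary messages with the others. Turbo and decentralized versions of message passing exist \cite{MWZ,Takeuchi}, but they give no converse. Lower bounds under communication or memory constraints \cite{DJWZ,XR,Raz,SSV,DH} allow arbitrary computation, but they mostly determine orders of magnitude. To our knowledge, the optimal error of a distributed multi-layer estimator has not been determined.

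We determine it for fixed feed-forward graphs with bounded activations and $\sigma_\ell>0$, in the presence of an arbitrarily weak pilot of generic strength. Our findings are as follows.
\begin{itemize}
\item Every protocol with $o(N^2)$ bits is dominated by the scalar Gaussian channels of one explicit solution of the coupled equations, the \emph{least equilibrium}. A protocol with $O(N)$ bits approaches these channels. Nothing is gained between linear and quadratic communication.
\item For a fixed speaking order, the optimal error is given by the corresponding best-response recursion.
\item A single cut between two layers can move the optimal error from almost zero to almost the prior variance.
\end{itemize}

The proof borrows several ideas: Stein's method for local fields \cite{Chatterjee}, decorrelation by weak side information \cite{EM}, adaptive interpolation \cite{BM}, the use of many real replicas \cite{Subag}, and the comparison of internal and external information \cite{BBCR}. Our stopping rule is inspired by the truncation in \cite{Raz} and by noisy thresholds in differential privacy \cite{DR}.

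\section{System Model and Problem Formulation}

Logarithms are natural, and inequalities between vectors hold in every coordinate. A scalar added to a vector is added to each coordinate. ``With high probability'' (w.h.p.) refers to $N\to\infty$.

\subsection{The Network}
Fix a finite directed acyclic graph. Each vertex $v$ is a \emph{population} of $\lfloor\alpha_vN\rfloor$ neurons, $\alpha_v>0$. Each edge $e$ carries an independent matrix $\bs H_e$ with i.i.d.\ $\mathcal N(0,1/N)$ entries, and produces
\begin{equation}\label{eq:model}
\bs z_e=\bs H_e\bs x_e+\sigma_e\bs w_e,\qquad \sigma_e>0 .
\end{equation}
Here $\bs x_e$ is the vector of activations of the tail of $e$, and $\bs w_e$ is standard Gaussian. We write $\alpha_e$ for the relative width of the head of $e$.

Neuron $i$ of population $v$ independently draws $(x_i,y_i)\sim\mathcal P_v(\cdot\mid (z_{ei})_{e\to v})$. The activation $x_i$ is real and uniformly bounded. The observation $y_i$ lies in a Polish space and may be void. The kernels are otherwise arbitrary, and at a source $\mathcal P_v$ is the prior. The \emph{state} of the neuron is $\xi_i=(x_i,(z_{ei})_{e\to v})$, and $\theta$ denotes all the states.

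The ML-GLM is a path observed at its end. Any fixed decomposition of its matrices into row and column blocks of proportional sizes gives another such graph: split the populations, and divide the noise among the blocks.

The \emph{scalar law} of $(\xi,Y)$ in each population is defined recursively. If $v$ is the tail of $e$, let $\rho_e=\alpha_v\E X_v^2$, assumed positive, and let $\nu_e=\rho_e+\sigma_e^2$. The inputs $Z_e\sim\mathcal N(0,\nu_e)$ of a neuron are independent, and $(X,Y)$ is drawn from its kernel.

Each edge has two \emph{ports}. The port $e^-$ lies at the tail and reads $\xi_{e^-}=x$. The port $e^+$ lies at the head and reads $\xi_{e^+}=z_e$. Given a vector $a\ge0$ indexed by ports, a \emph{pilot} of signal-to-noise ratio (SNR) $a$ is the family
\[
S_{ki}=a_k\xi_{ki}+\sqrt{a_k}\,G_{ki},\qquad G_{ki}\ \text{i.i.d.}\ \mathcal N(0,1).
\]

\subsection{Distributed Estimators}
The edges are partitioned into sets $J_j$, and party $j$ knows the matrices in $J_j$. All parties know $\bs y$, a pilot of SNR $\lambda\ge0$ on every port, and common random coins. They write bits on a public board. The next speaker is determined by the board and the public information. Its bit is an arbitrary function of these and of its own matrices.

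Fix a population, a compact metric space of decisions, and a bounded continuous loss $\ell(\xi,d)$. At the end, a decision $d_i$ for each neuron is computed from the board and the public information. Let $\mathcal L_N$ be the average of $\ell(\xi_i,d_i)$ over the population. The empirical mean square error (MSE) of the input is an example.

\subsection{The Coupled Equations}
In the scalar law, observe $Y$ and a pilot $S$ of SNR $a$. Let $\mathcal R(a)$ be the Bayes risk for $\ell$, and put
\[
\Phi(a)=\sum_v\alpha_v\,I_v(\xi;S\mid Y),\qquad m_k(a)=2\,\partial_k\Phi(a).
\]
By \cite{GSV}, $m_k$ is $\alpha_v$ times the MMSE of $\xi_k$, where $v$ is the population of $k$. For ports of the same population, $\partial_lm_k=-\alpha_v\E\,\Cov(\xi_k,\xi_l\mid Y,S)^2$. Thus $\Phi$ is concave, and $m$ is Lipschitz and nonincreasing. The risk $\mathcal R$ is continuous and nonincreasing.

The unknown is a vector $s$ of SNRs with $0\le s\le\bar s$, where $\bar s_{e^-}=\alpha_e/\sigma_e^2$ and $\bar s_{e^+}=1/\sigma_e^2-1/\nu_e$. We also use the coordinates
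\[
r_e=s_{e^-},\qquad V_e=(1/\nu_e+s_{e^+})^{-1}\in[\sigma_e^2,\nu_e].
\]
Let $J$ be a set of edges and let $s$ vanish outside the ports of $J$. The \emph{coupled equations} of $J$ at $a$ are
\begin{equation}\label{eq:FP}
V_e=\sigma_e^2+m_{e^-}(a+s),\qquad
r_e=\frac{\alpha_eV_e-m_{e^+}(a+s)}{V_e^2},\qquad e\in J .
\end{equation}
Their potential is
\begin{equation}
\Psi_J(s;a)=\Phi(a+s)+\frac12\sum_{e\in J}\Big[\alpha_e\log\frac{V_e}{\sigma_e^2}-r_e(V_e-\sigma_e^2)\Big].
\end{equation}
A solution is \emph{dominant} if it minimizes $\Psi_J$ among the solutions. For a path, \eqref{eq:FP} is the system of \cite{ZZY}: up to normalization, $r_e$ is their $2\tilde d^{(\ell)}$ and $\nu_e-V_e$ is their $d^{(\ell)}$.

Write $s=s_j+s_{-j}$, where $s_j$ is the part on the ports of party $j$. A \emph{best response} of party $j$ replaces $s_j$ by a dominant solution of $J_j$ at $\lambda+s_{-j}$. An \emph{equilibrium} is a vector $s$ in which every $s_j$ is a best response. Every equilibrium solves the coupled equations of the whole network at $\lambda$.

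\section{Results for Distributed Estimators}

\begin{theorem}[Unrestricted interaction]\label{thm:main}
In the model of Section~II, for every $\lambda>0$ there is a least equilibrium $s^*(\lambda)$. It is nondecreasing in $\lambda$; let $s^*(\lambda+)$ be its right limit. Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every $\lambda\ge0$, every sequence of protocols with $o(N^2)$ bits satisfies
\[
\mathcal L_N\ge\mathcal R\big(\lambda+s^*(\lambda+)\big)-\varepsilon\quad\text{w.h.p.}
\]
\item[(b)] For every $\lambda>0$, there are protocols with $O(N)$ bits such that
\[
\mathcal L_N\le\mathcal R\big(\lambda+s^*(\lambda)\big)+\varepsilon\quad\text{w.h.p.}
\]
\end{enumerate}
The two risks agree for all but countably many $\lambda>0$.
\end{theorem}

Given a speaking order $j_1,j_2,\dots$, a \emph{best-response sequence} starts from $s^0=0$ and obtains $s^n$ from $s^{n-1}$ by a best response of party $j_n$.

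\begin{theorem}[Fixed speaking order]\label{thm:rounds}
In the same model, fix $j_1,\dots,j_T$ and consider protocols with $T$ messages, the $n$-th written by party $j_n$. For all but countably many $\lambda>0$, the best-response sequence is unique and the following holds for every $\varepsilon>0$. With $o(N^2)$ bits, $\mathcal L_N\ge\mathcal R(\lambda+s^T)-\varepsilon$ w.h.p. With $O(N)$ bits, one can achieve $\mathcal L_N\le\mathcal R(\lambda+s^T)+\varepsilon$ w.h.p.
\end{theorem}

\begin{corollary}[The price of one cut]\label{cor:cut}
For every $\varepsilon>0$ there is a two-layer ML-GLM with uniform $\pm1$ input such that, for all small enough $\lambda>0$, the following holds w.h.p. A single party holding both layers attains input MSE at most $\varepsilon$. Two parties holding one layer each and exchanging $o(N^2)$ bits have input MSE at least $1-\varepsilon$.
\end{corollary}

\underline{Remark 1}: With one party, the equilibria are the dominant solutions, and the risks are those predicted in \cite[Claim~2]{ZZY}. With several parties, the theorem gives an operational meaning to solutions that are not dominant. If the least solution happens to be an equilibrium, then no subquadratic protocol improves on the fixed point of message passing, for generic $\lambda$.

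\underline{Remark 2}: By a diagonal argument, part (a) has a quantitative form. For each $\varepsilon$ there is $c>0$ such that, for large $N$, a protocol with $cN^2$ bits violates the bound with probability at most $\varepsilon$. Note that $N^2$ is the order of the number of weights.

\underline{Remark 3}: The pilot plays the role of a symmetry-breaking field. Without one, a global sign may be unidentifiable. At $\lambda=0$ we prove only the lower bound, which equals the limit of the optimal risks as $\lambda\downarrow0$.

The proof has three parts. Part~1 shows that every subquadratic transcript decouples at some random SNR. Part~2 solves the problem of a single party. Part~3 shows that the parties can reach the least equilibrium and cannot pass it.

\section{Asymptotic Analysis--Part 1: Decoupling of a Transcript}

\subsection{Normalization}
Let $\bar{\bs x}_e=\sqrt{N\rho_e}\,\bs x_e/|\bs x_e|$, or a constant vector of this length if $\bs x_e=0$. The \emph{normalized model} uses $\bar{\bs x}_e$ in place of $\bs x_e$ in \eqref{eq:model}.

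In the original model, the neurons of a population are i.i.d.\ given the states of the earlier populations. Moreover, $\E X^2$ is Lipschitz in the input variances, since these are at least $\sigma_e^2$ and $X$ is bounded. By induction, $\E|\bs x_e-\bar{\bs x}_e|^2=O(1)$. The relative entropy of the original model with respect to the normalized one is therefore
\[
\sum_e\E|\bs H_e(\bs x_e-\bar{\bs x}_e)|^2/(2\sigma_e^2)=O(1).
\]
Hence a statement that holds w.h.p.\ in the normalized model does so in the original one. \emph{We work in the normalized model from now on.}

Let $\bs H_e(t)$ be a matrix of independent Brownian motions of variance $t/N$. We realize the model by $\bs H_e=\bs H_e(1)$ and $\bs z_e=\bs H_e(\nu_e/\rho_e)\bar{\bs x}_e$. A party can simulate $\bs H_e(t)$ for $t\le1$. Times $t>1$ are used only in the analysis. We need three facts.

\textbf{(F1)} The pairs $(\xi_i,y_i)$ are independent and have the scalar laws. Given $\theta$, the matrix paths and the pilots are Gaussian and are independent of each other and of $\bs y$. Data $D$ consisting of pilots and of paths up to time $t$ have log-likelihood
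\begin{equation}\label{eq:lik}
\log\Lambda(\theta,D)=\sum_e\Big[\frac{|\bs z_e|^2}{2\nu_e}-\frac{|\bs z_e-\bs H_e(t)\bar{\bs x}_e|^2}{2(\nu_e-t\rho_e)}\Big]+\sum_k\Big[\bs S_k\cdot\bs\xi_k-\frac{a_k}2|\bs\xi_k|^2\Big]+\text{const}.
\end{equation}

\textbf{(F2)} For each $\varepsilon>0$ there is a finite quantization $[\xi]$ of the state such that $I(\theta;D\mid[\theta],\bs y)\le\varepsilon N$ for large $N$, whatever the neuron-wise observations $\bs y$. Indeed, let $\theta'$ be an independent copy of $\theta$ given $([\theta],\bs y)$. By convexity, the information is at most $\E[\log\Lambda(\theta,D)-\log\Lambda(\theta',D)]$. By \eqref{eq:lik}, this is $O\big(\sqrt{N(1+\E|\theta-\theta'|^2)}\big)$.

\textbf{(F3)} For $t=1+o(1)$, define the residual and the two \emph{fields}
\[
\bs u_e=\frac{\bs z_e-\bs H_e(t)\bar{\bs x}_e}{\nu_e-t\rho_e},\qquad
\bs g_{e^-}=\bs H_e(t)^{T}\bs u_e,\qquad
\bs g_{e^+}=\frac{\bs z_e}{\nu_e}-\bs u_e .
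\]
Their entries have bounded moments of all orders. The vector $\bs g_{e^+}$ is i.i.d.\ Gaussian and independent of $\theta$. Conditioning on $\theta$ and $\bs H_e(t)\bar{\bs x}_e$ shows that $\bs g_{e^-}$ is within $o_P(\sqrt N)$ of an independent $\mathcal N(0,\bar s_{e^-}\mathbf I)$ vector. So, in each population, the empirical law of states, observations, pilots and fields converges in probability. In the limit, the $g_k\sim\mathcal N(0,\bar s_k)$ are independent of each other and of the rest.

Let $h_{ki}$ be $g_{ki}$ evaluated with $\xi_i$ set to zero. Then $h_{ki}=g_{ki}+\bar s_k\xi_{ki}+o_P(1)$. Replacing $\xi_i$ by a tight variable $\xi_i'$ changes \eqref{eq:lik} by $U(\xi'_i)-U(\xi_i)+o_P(1)$, where
\begin{equation}\label{eq:U}
U(\xi)=\sum_k\Big[(S_{ki}+h_{ki})\xi_k-\tfrac12(a_k+\bar s_k)\xi_k^2\Big].
\end{equation}
Both claims follow by expanding the square. The normalization changes by a factor $1+O_P(1/N)$, which is negligible because $\bs u_e\cdot\bs H_e(t)\bar{\bs x}_e=O_P(\sqrt N)$.

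\subsection{The Posterior of One Party}
Consider a party with edge set $J$. Let $\Theta$ collect $\theta$, all neuron-wise observations, and the matrices and coins of everybody else. Let $\Pi$ be a transcript of $C_N=o(N^2)$ bits. Its conditional probability given all data and $\Theta$ has the rectangle form
\begin{equation}\label{eq:rect}
\PP(\Pi=\pi\mid\cdots)=A_\pi\,A'_\pi(\Theta).
\end{equation}
We assume that $A_\pi$ depends only on the neuron-wise observations used by the party and on $\bs H_J(t)$ for $t\le t_0$.

Choose $\eta\to0$ with $C_N+N=o(\eta^2N^2)$, and let $t_1\ge t_0+\eta$, with $t_0,t_1\to1$. Give the party a \emph{probe}: a fresh pilot on all ports whose SNR is known and uniform on $[0,\eta]$. Let $\langle\cdot\rangle$ be the posterior mean given its observations, $\Pi$, $\bs H_J(t_1)$ and the probe. Write $\tilde{\bs f}=\bs f-\langle\bs f\rangle$, and evaluate the fields at $t_1$. The factor $A_\pi$ cancels from this posterior, which therefore depends on $\bs H_J(t_1)$ only through \eqref{eq:lik}.

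Let $\bs f$ be a function of $(\Theta,\Pi,\bs H_J(t_1))$ with $O(N)$ entries, all with bounded moments. The derivative of $\E|\langle\bs f\rangle|^2$ in the SNR of the probe is $\sum_k\E\|\Cov(\bs f,\bs\xi_k)\|_F^2$, where $\Cov$ is the posterior covariance. Integrate over $[0,\eta]$. Since $|\bs x_e-\bar{\bs x}_e|$ has bounded moments, and $\|\bs H_e(t_1)\|_{\rm op}$ is bounded outside an exponentially rare event, we get
\begin{equation}\label{eq:pin}
\E\|\Cov(\bs f,\bs f')\|_F^2=O(N/\eta)\qquad\text{for }\bs f'\in\{\bar{\bs x}_e,\bs z_e,\bs u_e\},\ e\in J .
\end{equation}
For each of these three vectors, $|\bs f'|^2/N$ concentrates, and \eqref{eq:pin} gives $\langle\bs f'\rangle\cdot\tilde{\bs f}'=o_P(N)$. Hence
\begin{equation}\label{eq:self}
\bs f'\cdot\tilde{\bs f}'=|\tilde{\bs f}'|^2+o_P(N)=\langle|\tilde{\bs f}'|^2\rangle+o_P(N).
\end{equation}

The party's \emph{statistics} are the global quantities\[
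\hat m_k=\langle|\tilde{\bs\xi}_k|^2\rangle/N,\qquad \hat r_e=|\langle\bs u_e\rangle|^2/N,
\]
and the local quantities $\langle\xi_i\rangle$, $\langle g_{ki}\rangle$ and $\langle f(\xi_i)\rangle$. Here $k$ ranges over its ports and $f$ over a countable convergence-determining family of bounded functions. Let $\hat s$ have coordinates $\hat r_e$ and $\hat V_e=\sigma_e^2+\hat m_{e^-}$. Define the \emph{extrinsic messages}
\begin{equation}\label{eq:B}
B_{ki}=\langle g_{ki}\rangle+\hat s_k\langle\xi_{ki}\rangle .
\end{equation}

To form a \emph{local limit}, sample two neurons of a population independently and uniformly. Record their states, their fields and the statistics. Record also any countably many tight functions of $(\Theta,\Pi)$ and of the sampled indices. Then take a subsequential limit in law. The law of $(\xi_i,y_i)$ does not depend on $N$, so by Lusin's theorem test functions need only be measurable in these variables.

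\begin{lemma}[Local fields]\label{lem:stein}
In every local limit, for either sampled neuron and each port $k$ of $J$ at that neuron, the conditional law of $g_k$ given all other recorded variables is
\[
\mathcal N\big(B_k-\hat s_k\xi_k,\ \bar s_k-\hat s_k\big).
\]
Moreover, $\hat r_e=(\alpha_e\hat V_e-\hat m_{e^+})/\hat V_e^2$.
\end{lemma}

\begin{proof}
Fix $e$, and write $\bs H=\bs H_e(t_1)$, $\bs x=\bar{\bs x}_e$, $\bs u=\bs u_e$, $\sigma=\sigma_e$. We absorb the factors $1+o(1)$ due to $t_1\neq1$ into the error terms.

\step1 \emph{The transcript has a small score.} Let $\bar A_\pi$ be the average of $A_\pi$ over the Brownian bridges on $[0,t_1]$, and let $\bs\Gamma=\nabla_{\bs H}\log\bar A_\Pi$. This matrix is known to the party. We have
\[
\bs H_e(t_0)=\frac{t_0}{t_1}\bs H+\sqrt{\frac{t_0(t_1-t_0)}{t_1N}}\;\bs\Xi,
\]
where $\bs\Xi$ is standard Gaussian and independent of $(\Theta,\bs H_J(t_1))$. Differentiating the Gaussian density gives
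\[
\bs\Gamma=\sqrt{\frac{t_0N}{t_1(t_1-t_0)}}\;\E[\bs\Xi\mid\Pi,\Theta,\bs H_J(t_1)].
\]
A law with mean $\bs\mu$ has relative entropy at least $|\bs\mu|^2/2$ with respect to the standard Gaussian. Since $\Pi$ has entropy $O(C_N)$,
\begin{equation}\label{eq:score}
\E\|\bs\Gamma\|_F^2=O(NC_N/\eta).
\end{equation}
Integration by parts in $\bs H$, at fixed $\Theta$ and $\pi$, gives for smooth matrices $(f_{li})$ of polynomial growth
\begin{equation}\label{eq:ibp}
\E\sum_{l,i}f_{li}\big(NH_{li}/t_1-u_lx_i-\Gamma_{li}\big)=\E\sum_{l,i}\partial_{li}f_{li}.
\end{equation}

\step2 \emph{The tail port.} Fix the second sampled neuron $i'$. Take $f_{li}=\tilde u_lF_i$ with $F_i=\phi_i\psi_i\chi(g_i)$. Here $\chi$ is a smooth compactly supported function, and $\psi_i$ is such a function of finitely many statistics. The factor $\phi_i$ is a bounded continuous function of the remaining recorded variables, with bounded derivative in $g_{i'}$. We use
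\[
\partial_{li}\langle O\rangle=\langle\partial_{li}O\rangle+\Cov(O,u_lx_i).
\]
It shows that the gradient $\nabla_i\psi_i$ with respect to column $i$ satisfies $\E|\nabla_i\psi_i|^2=O(N)$. We also have
\[
\sum_l\partial_{li}\tilde u_l=-\frac{\lfloor\alpha_eN\rfloor}{\sigma^2}\tilde x_i-\langle(\bs u\cdot\tilde{\bs u})x_i\rangle,
\qquad
\sum_l\tilde u_l\,\partial_{li}g_i=\bs u\cdot\tilde{\bs u}-\frac{x_i\tilde g_i}{\sigma^2}.
\]
For $i'\ne i$, the corresponding sum for $g_{i'}$ is $-x_i\tilde g_{i'}/\sigma^2$, which is of order one. By \eqref{eq:self}, $\bs u\cdot\tilde{\bs u}/N=\bar s_k-\hat s_k+o_P(1)$. Dividing \eqref{eq:ibp} by $N^2$ gives
\begin{equation}\label{eq:stein}
\frac1N\sum_i\E\,\phi_i\psi_i\Big[\chi(g_i)(\tilde g_i+\hat s_k\tilde\xi_{ki})-(\bar s_k-\hat s_k)\chi'(g_i)\Big]
=\frac1{N^2}\E\sum_i\Cov\big(\bs u,\phi_i\chi(g_i)\big)\cdot\big(\psi_i\bs\Gamma_{i}+\nabla_i\psi_i\big)+o(1),
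\end{equation}
where $\bs\Gamma_i$ is column $i$ of $\bs\Gamma$. By \eqref{eq:pin}, \eqref{eq:score} and Cauchy--Schwarz, the expectation term on the right is
\[
O\Big(\sqrt{(C_N+N)/(\eta^2N^2)}\Big)=o(1).
\]
In the limit, the left side is Stein's characterization of the claimed conditional law.

\step3 \emph{The head port.} Take $f_{li}=F_l\tilde x_i$. Now
\[
\sum_i\partial_{li}\tilde x_i=-\langle u_l\,\bs x\cdot\tilde{\bs x}\rangle,\qquad \partial_{li}g_l=x_i/\sigma^2,\qquad \bs H\tilde{\bs x}=\tilde{\bs z}-\sigma^2\tilde{\bs u}.
\]
The same error bounds hold with rows in place of columns. They give
\[
\frac1N\sum_l\E\,\phi_l\psi_l\Big[\chi(g_l)(\tilde z_l-\hat V_e\tilde u_l)-\frac{\hat m_{e^-}}{\sigma^2}\chi'(g_l)\Big]\to0 .
\]
Absorb $1/\hat V_e$ into $\psi_l$. The claim follows because $\tilde z/\hat V_e-\tilde u=\tilde g+\hat s_k\tilde z$ and $\hat m_{e^-}/(\sigma^2\hat V_e)=\bar s_k-\hat s_k$.

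Finally, take the second moment of $\tilde u$ given the global statistics. This yields
\[
\alpha_e/\sigma^2-\hat r_e=\hat m_{e^+}/\hat V_e^2+\alpha_e(1/\sigma^2-1/\hat V_e),
\]
which is the last assertion.
\end{proof}

\subsection{Combining the Parties}
Write \eqref{eq:FP} as $s=\mathsf F_a(s)$, where
\[
\mathsf F_a(s)_{e^+}=\frac1{\sigma_e^2+m_{e^-}(a+s)}-\frac1{\nu_e},\qquad
\mathsf F_a(s)_{e^-}=\frac{\alpha_eV_e-m_{e^+}(a+s)}{V_e^2}.
\]
In the scalar model, write $Z_e=\omega(\rho_e)+\sigma_eW$, with $\omega$ a Brownian motion. Observing $Z_e$ at SNR $s_{e^+}$ is equivalent to observing $\omega$ up to time $\nu_e-V_e$. Then $\mathsf F_a(s)_{e^-}$ is $\alpha_e$ times the second moment of the posterior mean of $W/\sigma_e$. Hence $\mathsf F_a(s)$ lies in $[0,\bar s]$ and is nondecreasing in $(a,s)$.

Let each party form a posterior as above, with its own probe, from a prefix of $\Pi$ after which it does not speak. The rest of $\Pi$ is then a function of that prefix and of the party's $\Theta$. Edges that nobody uses may be dropped, with $\hat s_k=0$ on their ports. Let $a$ be the total SNR of all public and private pilots, probes excluded.

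We also allow one \emph{referee}, who sees $\theta$, the board and the public information, and sends $O(\log N)$ bits. We require the referee to be insensitive to single neurons. That is, redrawing the state of a uniformly chosen neuron from its law given $y_i$ must change the conditional probability of the referee's message by a factor $1+o_P(1)$.

\begin{lemma}[Decoupling of a transcript]\label{lem:dec}
Along any subsequence on which $(\hat s,\mathcal L_N)$ converges in law to $(\hat s,\mathcal L)$:
\begin{enumerate}
\item[(a)] $\hat s\le\mathsf F_a(\hat s)$ almost surely;
\item[(b)] $\mathcal L\ge\mathcal R(a+\hat s)$ almost surely;
\item[(c)] $\limsup N^{-1}I(\theta;\Pi,\text{\rm pilots}\mid\bs y)\le\E\,\Phi(a+\hat s)$;
\item[(d)] if there is only one party and it sees $\bs y$ and all pilots, then $\hat s$ solves \eqref{eq:FP}, and in every local limit the posterior marginal is the scalar posterior at SNR $a+\hat s$.
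\end{enumerate}
\end{lemma}

\begin{proof}
Sample a neuron $i$. Let $\zeta$ consist of $y_i$, the pilots at $i$, the statistics of all parties, and any tight functions of $(\Pi,\bs y,\text{pilots},(\xi_{i'})_{i'\ne i})$. The statistics and fields of the other parties are admissible in Lemma~\ref{lem:stein} for each party. So, in a local limit, the variables $h_k=g_k+\bar s_k\xi_k$ are independent given $(\xi,\zeta)$, with
\begin{equation}\label{eq:hgiven}
h_k\sim\mathcal N\big(B_k+(\bar s_k-\hat s_k)\xi_k,\ \bar s_k-\hat s_k\big).
\end{equation}

We next find the law of $\xi$ given $(h,\zeta)$. Draw $\xi_i'$ from its law given $y_i$. Let $L$ be the likelihood ratio of all data and $\Pi$ when $\xi_i$ is replaced by $\xi_i'$. For $F\ge0$,
\[
\E F(\xi_i,\xi_i',h,\zeta)=\E\big[L\,F(\xi_i',\xi_i,h,\zeta)\big].
\]
The probes and the referee contribute a factor $1+o_P(1)$, so $\log L=U(\xi_i')-U(\xi_i)+o_P(1)$ by (F3). By Fatou's lemma, the limit law weighted by $e^{-U(\xi)}$ dominates its image under the exchange of $\xi$ and $\xi'$. Exchanging again shows that the two are equal. Thus the law of $\xi$ given $(h,\zeta)$ is proportional to $e^{U(\xi)}\PP(\dd\xi\mid y)$. Comparing this with Bayes' rule applied to \eqref{eq:hgiven} gives
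\begin{equation}\label{eq:scalar}
\PP(\dd\xi\mid\zeta)\propto\PP(\dd\xi\mid y)\exp\sum_k\Big[(S_k+B_k)\xi_k-\tfrac12(a_k+\hat s_k)\xi_k^2\Big].
\end{equation}

Call a variable global if it does not depend on the sampled index. The loss $\mathcal L_N$ is global, and it can be included in $\zeta$ after deleting its $i$-th term. By the law of large numbers in (F3), the limit of $(\xi,y,S,g)$ is independent of the global variables. By Lemma~\ref{lem:stein}, $g_k$ is $B_k-\hat s_k\xi_k$ plus independent $\mathcal N(0,\bar s_k-\hat s_k)$ noise. Dividing conditional characteristic functions shows that the $B_k-\hat s_k\xi_k$ are independent $\mathcal N(0,\hat s_k)$, given $(\xi,y,S)$ and the global variables.

Therefore, given the global variables, $S+B$ is a pilot of SNR $a+\hat s$. By \eqref{eq:scalar}, the rest of $\zeta$ carries no further information on $\xi$. This proves (b).

For (a), use \eqref{eq:self}. The party's errors on $x$ and on $u$ are at least those of $\E[x\mid\zeta]$ and of
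\[
\E[u\mid\zeta]=\E[z\mid\zeta]/\hat V_e-B_{e^+}.
\]
These two inequalities say that $\hat s\le\mathsf F_a(\hat s)$. In case (d), restrict $\zeta$ to the variables known to the party. Its statistics are then themselves conditional expectations given $\zeta$. So equality holds, and \eqref{eq:scalar} identifies the posterior marginal.

For (c), include in $\zeta$ the conditional law of $[\xi_i]$ given $(\Pi,\bs y,\text{pilots},(\xi_{i'})_{i'\ne i})$. By \eqref{eq:scalar}, its limiting mean entropy is at least $H([\xi]\mid Y,S+B,\hat s)$. The chain rule then gives (c) with $[\theta]$ in place of $\theta$. By (F2), the difference is at most $\varepsilon N+O(\log N)$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Asymptotic Analysis--Part 2: The One-Party Case}

\subsection{Stability}
A \emph{product model} is a law $Q$ of $(\theta,\bs y,D)$ as in (F1), with an arbitrary neuron-wise observation $Y$. The data $D$ may consist of pilots, probes, independent coins, and the paths of some matrices up to a time $t\le1$. We also allow $D$ to reveal a summand $\bs\omega_e\sim\mathcal N(0,h_e\mathbf I)$ of $\bs z_e-\bs H_e(t)\bar{\bs x}_e$, as long as the remaining variance is at least $\sigma_e^2$. In \eqref{eq:lik}, this subtracts $\bs\omega_e$ inside the square and $h_e$ from the variance. A law $P$ is \emph{nearly product} if $\KL(P\|Q)=o(N)$ for such a $Q$.

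\begin{lemma}\label{lem:stab}
If $P$ is nearly product, then $I_P(\theta;D\mid\bs y)=I_Q(\theta;D\mid\bs y)+o(N)$.
\end{lemma}

\begin{proof}
Let $\mathcal Z(\bs y,D)=\int\Lambda(\theta,D)\,Q(\dd\theta\mid\bs y)$. Then $I_P-\E_P[\log\Lambda-\log\mathcal Z]$ is the difference of two conditional relative entropies, each $o(N)$. It remains to compare the expectations of $\log\Lambda$ and $\log\mathcal Z$ under $P$ and $Q$.

We use two transport inequalities. Any law can be coupled to a product of $n$ laws so that on average at most $\sqrt{n\KL/2}$ coordinates differ \cite{Marton}. Any law can be coupled to the standard Gaussian with mean squared distance at most $2\KL$ \cite{Talagrand}. Apply the first to $(\theta,\bs y)$, and the second to the standardized Gaussian noise of the data given $(\theta,\bs y)$. We obtain $(\theta,\bs y,D)\sim P$ and $(\theta',\bs y',D')\sim Q$ that differ at $o_P(N)$ neurons and whose noises are $o_P(\sqrt N)$ apart.

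The states are sub-Gaussian. By the entropy inequality, under any law within relative entropy $o(N)$ of the prior, every set of $o(N)$ neurons contributes $o_P(N)$ to $|\theta|^2$. So $|\theta-\theta'|=o_P(\sqrt N)$. The explicit Gaussian law of the data then gives $\|\bs H_e(t)-\bs H'_e(t)\|_F=o_P(1)$, and the data vectors differ by $o_P(\sqrt N)$. Moreover, $|\log\Lambda|/N$ is at most a constant times
\[
1+\sum_e\|\bs H_e(t)\|_{\rm op}^2+\big(|\theta|^2+|\bs S|^2+|\bs\omega|^2\big)/N,
\]
which is uniformly integrable, again by the entropy inequality. Hence $\E|\log\Lambda(\theta,D)-\log\Lambda(\theta',D')|=o(N)$.

For $\mathcal Z$, draw $\theta^1$ from the $Q$-posterior at $(\bs y,D)$. Obtain $\theta^2$ by redrawing from $Q(\cdot\mid y_i')$ the neurons where $y_i\ne y_i'$. This kernel maps $Q(\cdot\mid\bs y)$ to $Q(\cdot\mid\bs y')$. The Gibbs variational principle and data processing give
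\[
\E\log\mathcal Z(\bs y',D')\ge\E\log\mathcal Z(\bs y,D)+\E\big[\log\Lambda(\theta^2,D')-\log\Lambda(\theta^1,D)\big].
\]
The law of $\theta^1$, and that of a sample from $Q(\cdot\mid\bs y')$, are within relative entropy $o(N)$ of the prior. So the preceding estimate applies, and the last term is $o(N)$. The same argument works with $P$ and $Q$ exchanged.
\end{proof}

Below, $1_k$ denotes the unit vector of port $k$.

\begin{lemma}\label{lem:var}
Let $(\theta,\bs y,D)$ be nearly product, and let $\bs S^b$ be a fresh pilot of SNR $b$. Suppose that $N^{-1}I_Q(\theta;D,\bs S^b\mid\bs y)\to\mathcal I(b)$ for all $b$. Let $\mathcal D$ be a view containing $(\bs y,D)$, with normalized posterior variances $\hat m_k$.
\begin{enumerate}
\item[(a)] Let $\mathcal A$ be $\mathcal D$-measurable events of probability bounded away from zero. Suppose that $I(\theta;\mathcal D\mid\bs y,D)\le\gamma N+o(N)$ under $\PP(\cdot\mid\mathcal A)$. Then, for $\beta>0$,
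\[
\liminf\E[\hat m_k\mid\mathcal A]\ge\frac2\beta\big[\mathcal I(\beta1_k)-\mathcal I(0)-\gamma\big].
\]
\item[(b)] If $\mathcal I$ is differentiable at $b>0$ and $\mathcal D=(\bs y,D,\bs S^b)$, with or without a probe, then $\hat m_k\to2\partial_k\mathcal I(b)$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The conditioned law is still nearly product. Under it, for a fresh $\bs S=\bs S^{\beta1_k}$,
\[
I(\theta;\bs S\mid\bs y,D)\le I(\theta;\mathcal D\mid\bs y,D)+I(\theta;\bs S\mid\mathcal D)\le\gamma N+\tfrac12\beta N\,\E[\hat m_k\mid\mathcal A]+o(N).
\]
Lemma~\ref{lem:stab} evaluates the left side.

(b) The functions $b\mapsto N^{-1}I(\theta;D,\bs S^b\mid\bs y)$ are concave and converge, so $\E\hat m_k\to2\partial_k\mathcal I(b)$. Apply (a) at $b$ with $\gamma=0$ and let $\beta\downarrow0$. This shows that $\hat m_k\ge2\partial_k\mathcal I(b)-o_P(1)$. The two facts together give convergence in $L^1$.
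\end{proof}

\subsection{Computing the Free Energy}
For paths with smooth activations, the free energy is known from \cite{CX}. We need arbitrary subgraphs and side information, so we give a proof.

\begin{proposition}\label{prop:RS}
For any edge set $J$, any neuron-wise observation, and a pilot $\bs S$ of SNR $a$,
\[
\frac1NI(\theta;\bs H_J,\bs S\mid\bs y)\to\mathcal I_J(a):=\min_V\max_r\Psi_J(s;a).
\]
Dominant solutions exist, and they are exactly the solutions with $\Psi_J=\mathcal I_J(a)$. For each of them, $m(a+s)/2$ is a supergradient of the concave function $\mathcal I_J$ at $a$.
\end{proposition}

\begin{proof}
\step1 \emph{Upper bound.} Fix $V$ and put $q_e=\nu_e-V_e$. Let $I_N(t,b)$ be $1/N$ times the information on $\theta$, given $\bs y$, in the following data: $\bs S$, $\bs H_J(t)$, summands $\bs\omega_e$ with $h_e=(1-t)q_e$, and a pilot of SNR $b_e$ on each $e^-$. The remaining noise has variance $\varsigma_e^2=\sigma_e^2+(1-t)(\rho_e-q_e)$. Let $\bs u_e$ be that noise divided by $\varsigma_e^2$.

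The information rate of a Brownian motion with drift is half the mean square filtering error of the drift \cite{KZZ}. Given $\theta$, the drifts of $\sqrt N\bs H_e$ and $\bs\omega_e$ are $\bs u_e\bar{\bs x}_e^T/\sqrt N$ and $\bs u_e$. Hence, up to $o(1)$,
\[
2\partial_tI_N=\sum_e\Big[\frac{\alpha_e(\rho_e-q_e)}{\varsigma_e^2}-\frac{\E\|\langle\bs u_e\bar{\bs x}_e^T\rangle\|_F^2}{N^2}+q_e\E\hat r_e\Big],\qquad 2\partial_{b_e}I_N=\E\hat m_{e^-}.
\]
The $I_N$ are uniformly Lipschitz, so we may pass to a convergent subsequence. The argument of Lemma~\ref{lem:var}(b) shows that $\hat m_{e^-}$ concentrates for almost every $(t,b)$. As in \eqref{eq:pin}, $\int\E\|\Cov(\bs u_e,\bs x_e)\|_F^2\,\dd b_e=O(N)$. Therefore
\[
N^{-2}\E\|\langle\bs u_e\bar{\bs x}_e^T\rangle\|_F^2-(\rho_e-\E\hat m_{e^-})\E\hat r_e\to0\quad\text{in }L^1_{\rm loc}(\dd t\,\dd b).
\]

Solve $\dot b_e=-\E\hat r_e(t,b)$ backward from $b(1)$ uniform on $[\varepsilon,2\varepsilon]^J$. Since $\E\hat r_e$ is nondecreasing in $b_e$, Liouville's formula shows that the backward flow does not contract volume. The error above is thus negligible along the flow, and
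\[
2\frac{\dd}{\dd t}I_N(t,b(t))=\sum_e(\rho_e-q_e)\big[\alpha_e/\varsigma_e^2-\E\hat r_e\big]+\text{error}.
\]
Integrate, and set $r_e=\int_0^1\E\hat r_e\,\dd t\in[0,\bar s_{e^-}]$. At $t=0$ the model is scalar. We obtain $I_N(1,0)\le\max_r\Psi_J+O(\varepsilon)+o(1)$, which proves the upper bound.

Note also that $\Psi_J$ is concave in $r$, and that every solution is stationary in $r$. So every solution satisfies $\Psi_J\ge\mathcal I_J(a)$.

\step2 \emph{Lower bound.} Pass to a subsequence along which the normalized information converges for all $a$. Let $a>0$ be a point of differentiability of the limit. Add a probe to the data $D$. By Lemmas~\ref{lem:var}(b), \ref{lem:stein} and \ref{lem:dec}(d), $\hat s$ converges to a deterministic solution $s$. Draw $p$ independent replicas from the posterior. Then
\begin{equation}\label{eq:rep}
p\,I(\theta;D\mid\bs y)=\KL\big(P_{\theta^{1:p}\mid\bs y}\,\|\,P_{\theta\mid\bs y}^{\otimes p}\big)+I(\theta^{1:p};D\mid\bs y).
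\end{equation}

The first term is at least the sum of the corresponding terms for single neurons. By Lemma~\ref{lem:dec}(d) and lower semicontinuity, each of these is asymptotically at least $\sum_{n\le p}I(\xi^n;\xi^{1:n-1}\mid Y)$, computed for replicas of the scalar posterior. Infinitely many replicas determine that posterior, so the summands increase to the scalar information. The first term, divided by $pN$, is therefore at least $\Phi(a+s)$ as $N\to\infty$ and then $p\to\infty$.

The second term is at least $I(\theta^{1:p};\bs H_J)-O(N)$, with a constant independent of $p$. Let $\bs O$ have $p-1$ orthonormal columns orthogonal to the all-ones vector. Put $\bs X_e=[\bar{\bs x}_e^1\cdots\bar{\bs x}_e^p]\bs O$ and $\bs Z_e=[\bs z_e^1\cdots\bs z_e^p]\bs O$. Apply the Donsker--Varadhan inequality to the test function $-\sum_e\|\bs Z_e-\bs H_e\bs X_e\|_F^2/(2\sigma_e^2)$. With $\bs C_e=\sigma_e^2\mathbf I+\bs X_e^T\bs X_e/N$, it gives
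\[
I(\theta^{1:p};\bs H_J)\ge\frac12\sum_e\E\Big[\lfloor\alpha_eN\rfloor\log\det\frac{\bs C_e}{\sigma_e^2}+\mathrm{tr}\,\bs Z_e\bs C_e^{-1}\bs Z_e^T-\frac{\|\bs Z_e-\bs H_e\bs X_e\|_F^2}{\sigma_e^2}\Big].
\]
By \eqref{eq:pin}, \eqref{eq:self} and \eqref{eq:FP},
\[
\bs C_e\to V_e\mathbf I,\qquad \frac{\bs Z_e^T\bs Z_e}N\to(\alpha_eV_e-r_eV_e^2)\mathbf I,\qquad
\frac{\|\bs Z_e-\bs H_e\bs X_e\|_F^2}{N\sigma_e^2}\to(p-1)(\alpha_e-\sigma_e^2r_e).
\]
The lower bound is thus $(p-1)N[\Psi_J(s;a)-\Phi(a+s)]+o(N)$.

Letting $p\to\infty$ in \eqref{eq:rep}, the limit is at least $\Psi_J(s;a)\ge\mathcal I_J(a)$. By Step~1, both inequalities are equalities. Continuity and compactness extend this conclusion to every $a$.

Finally, let $s$ be dominant at $a$. Keeping its $V$ fixed and using the concavity of $\Phi$, we get
\[
\mathcal I_J(a')\le\max_r\Psi_J(\cdot\,;a')\le\mathcal I_J(a)+\tfrac12m(a+s)\cdot(a'-a).\qedhere
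\]
\end{proof}

The min--max formula shows that dominance is \emph{closed}. If $a$ converges and $(\Phi,m)$ converge locally uniformly, then limits of dominant solutions are dominant.

\subsection{The Least Equilibrium}
We now allow $\lambda$ to be a vector indexed by ports. The coordinate $\mathsf F_a(s)_{e^-}$ involves only ports at the head of $e$. Induction in reverse topological order therefore gives, on the ports of any edge set,
\begin{equation}\label{eq:comp}
s\le\mathsf F_a(s),\quad s'\ge\mathsf F_{a}(s'),\quad V\ge V'\quad\Longrightarrow\quad s\le s'.
\end{equation}

\begin{lemma}\label{lem:order}
If $0<a<a'$, every dominant solution at $a$ is at most every dominant solution at $a'$. For $\lambda>0$ a least equilibrium exists, and it is nondecreasing and left-continuous in $\lambda$. For a given speaking order, the best-response sequence is unique for all but countably many scalars $\lambda>0$.
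\end{lemma}

\begin{proof}
At finite $N$, every MMSE decreases in every SNR. So $\nabla\mathcal I_J$ is nonincreasing where it exists. Supergradients at an interior point are convex combinations of limits of nearby gradients. Proposition~\ref{prop:RS} then gives $m(a+s)\ge m(a'+s')$. Hence $V\ge V'$, and \eqref{eq:comp} gives $s\le s'$.

Start from zero and apply best responses cyclically, with pilots $\lambda_n$ increasing strictly to $\lambda$. By the first claim, the iterates increase and stay below every equilibrium at any $\lambda'\ge\lambda$. By closedness, their limit is an equilibrium at $\lambda$. This proves existence and monotonicity. Closedness also gives left-continuity.

Finally, every best-response sequence at $\lambda$ is below every one at $\lambda'>\lambda$. Each value of nonuniqueness thus produces an open interval in some coordinate, and these intervals are disjoint for a given coordinate.
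\end{proof}

\section{Asymptotic Analysis--Part 3: The Multi-Party Case}

\subsection{A Protocol with Linear Communication}
Fix $\lambda>0$, a speaking order, and a precision $\Delta>0$. Let $y^\Delta$ be a finite quantization of the public pair $(y,S)$. Choose these quantizations to refine, and to generate the Borel sets, as $\Delta\downarrow0$. Let $K_\Delta$ be a randomized finite quantizer of the real line. Its transition probabilities are continuous and bounded away from zero, and its output tends to its input in probability, uniformly on compact sets, as $\Delta\downarrow0$. We grant the parties private pilots of total SNR at most $\Delta$.

In round $n$, party $j_n$ takes a fresh private pilot of SNR $b^n$, with $0<b^n<2^{-n-1}\Delta$ chosen below, and a probe. It forms its posterior given $\bs y^\Delta$, the board, all its private pilots and probes, and its matrices at time $1-2^{-n}N^{-1/4}$. It then writes $K_\Delta(B_{ki})$ for all its ports $k$ and neurons $i$. Each round costs $O(N)$ bits. Let $M$ denote the board, and $M^j$ the part written by party $j$.

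\begin{lemma}\label{lem:turbo}
The $b^n$ can be chosen so that, for some constants $s^{n,\Delta}$ nondecreasing in $n$, the following holds after every round.
\begin{enumerate}
\item[(a)] In each population, the empirical law of states, observations, pilots and symbols converges in probability. In the limit, the symbol of port $k$ in round $n$ is
\[
K_\Delta\big(s_k^{n,\Delta}\xi_k+W_k(s_k^{n,\Delta})\big),
\]
where the $W_k$ are independent Brownian motions, independent of the state, the observation and the pilots.
\item[(b)] The view of party $j$ is nearly product when the symbols $M^{-j}$ of the other parties are counted as neuron-wise observations. This is true with either the quantized or the full public observations.
\item[(c)] Along a sequence $\Delta\downarrow0$, $s^{n,\Delta}$ converges to a best-response sequence $s^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) by induction. We add to (a) the claim that jointly $g_k=W_k(\bar s_k)$. Before the first round, these claims are (F1) and (F3).

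\step1 \emph{The law of a new message.} By (b) and Proposition~\ref{prop:RS}, the speaker's information has a concave limit as a function of $b^n$. The time shift and the probes change that information by only $o(N)$. Choose $b^n$ at a point of differentiability. By Lemmas~\ref{lem:var}(b) and \ref{lem:stein}, $\hat s$ converges in probability. By the supergradient property, its limit is the unique dominant solution of the speaker's product model. Use this limit to update $s^{n,\Delta}$. The coordinates do not decrease, because the speaker's information has grown since its last turn.

Consider a local limit at two neurons. By Lemma~\ref{lem:stein}, each field of the speaker equals $B_k-s_k^{n,\Delta}\xi_k$ plus independent Gaussian noise of variance $\bar s_k-s_k^{n,\Delta}$. Dividing characteristic functions shows that this property and the law of the old variables determine the joint law. The choice $B_k-s_k^{n,\Delta}\xi_k=W_k(s_k^{n,\Delta})$, made independently at the two neurons, has this property. Asymptotic independence of two sampled neurons gives convergence of the empirical law. This proves (a).

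\step2 \emph{Feedback is negligible.} Let $Q_j(M^j\mid\theta)$ be the memoryless channel described in (a). The protocol commutes with permutations of the neurons of each population. So, given $([\theta],\bs y^\Delta)$ and the joint type, $M$ is uniform on its conditional type class. Counting this class, and using (a) and (F2), we get
\[
H(M\mid\theta,\bs y^\Delta)\ge-\E\log\prod_jQ_j-o(N).
\]

Given $(\theta,\bs y^\Delta)$, the private data $D_j$ of the parties, including their paths and coins, are independent. The conditional probability of $M$ is therefore $\prod_jL_j(M)$, where $L_j(M)$ is the probability that $D_j$ is consistent with $M$. Put $\mathcal E_j=\E\log(L_j/Q_j)$. We have just shown that $\sum_j\mathcal E_j\le o(N)$.

Each $\mathcal E_j$ is nonnegative. Indeed, it is the relative entropy with respect to $Q_j\prod_{j'\ne j}L_{j'}$, which is the law of the board when party $j$ draws all its messages in advance from $Q_j$. Hence every $\mathcal E_j$ is $o(N)$. Finally,
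\[
\KL\Big(P_{M^{-j}\mid\theta,\bs y^\Delta,D_j}\,\Big\|\,\prod_{j'\ne j}Q_{j'}\Big)=\sum_{j'\ne j}\mathcal E_{j'}=o(N).
\]
This proves (b) for $\bs y^\Delta$. Given $(\theta,\bs y^\Delta)$, the full public observations are independent of the private data and of $M$. Adding them does not change the relative entropy.

\step3 \emph{Removing the quantization.} Choose $\Delta\downarrow0$ so that each $s^{n,\Delta}$ converges. The endpoint of a Brownian motion is sufficient for its drift. So the symbols of a port are a degradation of its latest Gaussian observation, and the last symbol approximates that observation in probability. Consequently, the scalar MMSEs of the speaker converge to those with pilot $\lambda+s_{-j_n}^{n-1}$. They are uniformly Lipschitz, so $m$ and $\Phi$ converge locally uniformly, the latter up to an additive constant. Closedness gives (c).
\end{proof}

By independence of the states, (a), and lower semicontinuity, the board after $n$ rounds satisfies
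\begin{equation}\label{eq:first}
\liminf_N N^{-1}I(\theta;M,\bs S\mid\bs y)\ge\Phi(\lambda+s^n)-o_\Delta(1),
\end{equation}
where $\bs S$ is the public pilot.

\begin{proof}[Proof of achievability in Theorems~\ref{thm:main} and \ref{thm:rounds}]
Using the common coins, split the given pilot into a public part of SNR $\lambda_0<\lambda$ and conditionally independent small parts. The small parts serve as private pilots and probes. Run the protocol at $\lambda_0$, and apply a nearly optimal scalar decision rule at each neuron. By Lemma~\ref{lem:turbo}, the loss after $n$ rounds is w.h.p.\ at most $\mathcal R(\lambda_0+s^n)+o_\Delta(1)$.

For a cyclic order, $s^n$ increases to an equilibrium, which is at least $s^*(\lambda_0)$. Letting $\lambda_0\uparrow\lambda$ proves Theorem~\ref{thm:main}(b). For a fixed order, closedness shows that the sequences at $\lambda_0\uparrow\lambda$ converge to the unique sequence at $\lambda$.
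\end{proof}

\subsection{Internal and External Information}
For the lower bounds, we may fix the coins of the given protocol and pad it to exactly $C_N$ bits. We run it \emph{after} the protocol of Lemma~\ref{lem:turbo}, whose messages it ignores. Let $\mathcal G=(\bs y,\bs S,M)$ be the public information at that moment. Let $\mathcal G_j=(\mathcal G,D_j)$ be the view of party $j$. For the first $n$ bits $\Pi_n$ of the given protocol, put
\[
\imath_n=\log\frac{\PP(\Pi_n\mid\theta,\mathcal G)}{\PP(\Pi_n\mid\mathcal G)},\qquad
\imath_n^j=\log\frac{\PP(\Pi_n\mid\theta,\mathcal G_j)}{\PP(\Pi_n\mid\mathcal G_j)} .
\]
The private data remain independent given $(\theta,\mathcal G,\Pi_n)$. Let $p_n(\cdot)$ be the conditional probability of the $n$-th bit, given the earlier bits and the indicated variables. Then
\[
\imath_n^j-\imath_n=\sum_{\substack{n'\le n\\ j\text{ speaks}}}\log\frac{p_{n'}(\mathcal G)}{p_{n'}(\theta,\mathcal G)}
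+\sum_{\substack{n'\le n\\ j\text{ silent}}}\log\frac{p_{n'}(\mathcal G)}{p_{n'}(\mathcal G_j)} .
\]
Each of the two sums, and also $-\imath_n$, is the logarithm of a nonnegative supermartingale started at one. The maximal inequality gives
\begin{equation}\label{eq:intext}
\E\max_n(\imath_n^j-\imath_n)\le2,\qquad \E\max_n(-\imath_n)\le1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
We stop the protocol as soon as it has gained a small extensive amount of information. We then show that at this moment it has gained much less, so that the stop is unlikely.

\step1 \emph{Choice of the pilot.} A solution $s$ of \eqref{eq:FP} for the whole network is a fixed Lipschitz function $\Sigma$ of $a=\lambda+s$, and $\lambda=a-\Sigma(a)$. By the area formula, there are finitely many solutions for almost every vector $\lambda$. By monotonicity, $s^*(\lambda+\delta)\to s^*(\lambda)$ as $\delta\downarrow0$ for almost every $\lambda$. A stronger pilot can simulate a weaker one. So it suffices to prove the bound $\mathcal R(\lambda+s^*)$ at vectors $\lambda>0$ with both properties, where $s^*=s^*(\lambda)$.

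We claim that, for some $\epsilon>0$,
\begin{equation}\label{eq:barrier}
s\le\mathsf F_\lambda(s)\ \text{ and }\ V\ge V^*-\epsilon\quad\Longrightarrow\quad s\le s^* .
\end{equation}
Let $s'=s^*(\lambda+\delta)$, with $\delta$ so small that every solution at $\lambda$ below $s'$ is below $s^*$. A positive MMSE decreases strictly with its SNR, so $V_e'<V_e^*$ unless $V_e^*=\sigma_e^2$. For small $\epsilon$, the hypothesis therefore gives $V\ge V'$. Then $s\le s'$ by \eqref{eq:comp}. The iterates of $\mathsf F_\lambda$ from $s$ increase to a solution below $s'$. This proves \eqref{eq:barrier}.

Next, let $k=e^-$ with $e\in J_j$, and put $a=\lambda+s^*_{-j}$. By Lemma~\ref{lem:order}, a dominant solution of $J_j$ at $a+\beta1_k$ is at most $s_j^*(\lambda+2\beta)$. By the supergradient property, we can fix $\beta>0$ such that, for all such ports,
\begin{equation}\label{eq:slope}
\mathcal I_{J_j}(a+\beta1_k)-\mathcal I_{J_j}(a)\ge\tfrac12\beta\,(V_e^*-\sigma_e^2-\epsilon/3).
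\end{equation}
Set $\gamma=\beta\epsilon/6$.

Run $T$ cyclic rounds of the first protocol. The limit of $s^T$ is an equilibrium below $s^*(\lambda+\delta)$ for every $\delta>0$, so it equals $s^*$. We write $\varrho$ for quantities that vanish as $N\to\infty$, then $\Delta\to0$, then $T\to\infty$. The constants $\epsilon,\beta,\gamma$ stay fixed.

\step2 \emph{The referee.} Let $\kappa_n=\exp((\imath_n-\gamma N)/\sqrt N)$, and let $E$ be an independent unit exponential variable. The referee \emph{interrupts} at the first $n$ with $\kappa_1+\dots+\kappa_n\ge E$. Let $\tau$ be this time, or $C_N$ if there is no interruption. The final transcript $\Pi$ consists of $M$, $\tau$, the interruption flag and $\Pi_\tau$. After an interruption, the decisions are arbitrary.

Given $\theta$, $\mathcal G$ and the bits, the referee's message has probability
\[
w=e^{-\kappa_1-\dots-\kappa_{\tau-1}}(1-e^{-\kappa_\tau})\qquad\text{or}\qquad w=e^{-\kappa_1-\dots-\kappa_{C_N}},
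\]
according to the flag. Thus \eqref{eq:rect} still holds.

We check that the referee is insensitive. Let $\theta'$ be obtained by redrawing one state. Let $L$ be the resulting likelihood ratio of the data, and let $Z_n=\E[L\mid\theta,\theta',\mathcal G,\Pi_n]$. Then $\imath_n$ changes by $\log(Z_n/Z_0)$. By (F3), $\log L$ is tight. Optional stopping gives
\[
\PP(\max_nZ_n\ge1/c)\le c,\qquad \PP(\min_nZ_n\le c^2)\le\PP(L\le c)+c .
\]
So all the $\kappa_n$ change by factors $1+O_P(N^{-1/2})$, uniformly in $n$. The sums in the exponents of $w$ are at most $E$. Hence $w$ changes by a factor $1+o_P(1)$, and Lemma~\ref{lem:dec} applies.

\step3 \emph{No party has learned much.} We have $\imath_n-\imath_{n-1}\le-\log p_n(\mathcal G)$. By a union bound, the maximum of the right side has mean $O(\log N)$. Also, $\kappa_{\tau-1}\le E$ when $\tau>1$. Together with \eqref{eq:intext}, this gives $\E(\imath_\tau^j-\gamma N)_+=o(N)$.

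Let $\mathcal D_j$ consist of $\mathcal G_j$, $\Pi$, the paths of party $j$ up to time $1+\eta$, and a probe. Let $\mathcal A$ be a $\mathcal D_j$-measurable event of probability bounded away from zero. For any reference kernel $R$, the information under $\PP(\cdot\mid\mathcal A)$ satisfies
\[
I(\theta;\mathcal D_j\mid\mathcal G_j)\le\E\Big[\log\frac{\PP(\mathcal D_j\mid\theta,\mathcal G_j)}{R(\mathcal D_j\mid\mathcal G_j)}\,\Big|\,\mathcal A\Big]+\log\frac1{\PP(\mathcal A)}.
\]
Under $R$, let the referee's message be uniform, let $\Pi_\tau$ have probability $\PP(\Pi_n\mid\mathcal G_j)$ at $n=\tau$, and let the new Brownian increments and the probe have no drift. The log-likelihood ratio of these last two has mean absolute value $O(\eta N+1)$. The right side is therefore at most
\[
\E[\imath_\tau^j\mid\mathcal A]+o(N)\le\gamma N+o(N).
\]

The view $\mathcal G_j$ is nearly product. By Step~3 of Lemma~\ref{lem:turbo}, the increments of its limiting information are within $\varrho$ of those in \eqref{eq:slope}. Lemma~\ref{lem:var}(a) gives
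\[
\E[\hat V_e\mid\mathcal A]\ge V_e^*-2\epsilon/3-\varrho,\qquad e\in J_j .
\]
For large $T$ and small $\Delta$, this is impossible for $\mathcal A=\{\hat V_e<V_e^*-\epsilon\}$. Hence $\hat V\ge V^*-\epsilon$ w.h.p.

\step4 \emph{Conclusion.} By Lemma~\ref{lem:dec}(a), every limit of $\hat s$ satisfies $\hat s\le\mathsf F_{\lambda+\Delta}(\hat s)$. Step~3, \eqref{eq:barrier} and compactness give $\hat s\le s^*+\varrho$. Lemma~\ref{lem:dec}(c) and \eqref{eq:first} then yield
\[
I(\theta;\Pi\mid\mathcal G)\le\varrho N .
\]

On the other hand, the information density of $\Pi$ is at least $\imath_\tau+\log w$, and $\E[-\log w]\le\log(C_N+1)$. The probability of an interruption with $\imath_\tau<\gamma N/2$ is at most $C_Ne^{-\gamma\sqrt N/2}$. With \eqref{eq:intext}, we obtain
\[
I(\theta;\Pi\mid\mathcal G)\ge\tfrac12\gamma N\,\PP(\text{interruption})-o(N).
\]
So the interruption has probability at most $\varrho$. Without an interruption, the decisions are those of the given protocol. By Lemma~\ref{lem:dec}(b), their loss is at least $\mathcal R(\lambda+s^*)-\varepsilon$ outside an event of probability $\varrho$. The given protocol does not depend on $\Delta$ or $T$, so the bound holds w.h.p. \hfill$\square$

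\subsection{Proof of the Lower Bound in Theorem~\ref{thm:rounds}}
Run the protocol of Lemma~\ref{lem:turbo} in the same speaking order as the given one. Let $M_{\le n}$ and $\Pi_{\le n}$ be their first $n$ messages. Now $\varrho$ vanishes as $N\to\infty$ and then $\Delta\to0$. We show by induction that
\begin{equation}\label{eq:ind}
I(\theta;\Pi_{\le n}\mid\bs y,\bs S,M_{\le n})\le\varrho N .
\end{equation}

Let $j=j_n$ form its posterior after both $n$-th messages, with its paths up to time $1+\eta$ and a probe. By \eqref{eq:intext} and the induction hypothesis, this view adds at most $\varrho N$ information to its nearly product view. Conditioning on an event of probability $p$ increases this bound to at most $(\varrho N+1)/p$.

Put $a=\lambda+s_{-j}^{n-1}$. The dominant solution at $a$ is unique. By closedness and the supergradient property,
\[
\frac2\beta\big[\mathcal I_{J_j}(a+\beta1_k)-\mathcal I_{J_j}(a)\big]\to m_k(\lambda+s^n)\qquad(\beta\downarrow0).
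\]
By Lemma~\ref{lem:var}(a), for each $\epsilon>0$ the event $\hat m_k<m_k(\lambda+s^n)-\epsilon$ has probability $\varrho$. Conversely, $\E\hat m_k\le m_k(\lambda+s^n)+\varrho$, because this view contains the one used in the first protocol. Thus $\E|\hat m_k-m_k(\lambda+s^n)|\le\varrho$. The last assertion of Lemma~\ref{lem:stein} gives $\E|\hat s_j-s_j^n|\le\varrho$.

Now apply Lemma~\ref{lem:dec}, using for each party its posterior at its latest turn and dropping the parties that have not spoken. Then $\E|\hat s-s^n|\le\varrho$. Part~(c) and \eqref{eq:first} give \eqref{eq:ind}. At $n=T$, part~(b) gives the lower bound on the loss. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:cut}}
Take a path with relative widths $1,3,2$, so that $\rho_1=1$ and $\rho_2=3$. The hidden activation is $X=\operatorname{sgn}\sin(\kappa Z_1)$, the output is $Y=\operatorname{sgn}\sin(\kappa Z_2)$, and $\sigma_1=\sigma_2=\kappa^{-2}$. In this proof, $o(1)$ refers to $\kappa\to\infty$. We take $\lambda$ so small, depending on $\kappa$, that it changes $\Psi$ and $\mathsf F$ by $o(1)$.

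Put $d_e=V_e-\sigma_e^2$, so that $d_1$ is the input MMSE at a solution. Let $\omega_e$ be the observation of $Z_e$, and let $S$ be the observation of $X$ at SNR $r_2$. Let $c(r)$ be the information of a uniform binary input at SNR $r$. Up to a constant and $o(1)$,
\[
\Psi=\Big[c(r_1)-\frac{r_1d_1}2\Big]+\Big[3I(X;S\mid\omega_1)-\frac{r_2d_2}2-2I(Y;\omega_2)\Big].
\]
The function $\varphi(d)=\sup_{r\ge0}[c(r)-rd/2]$ is continuous and positive on $[0,1)$, with $\varphi(0)=\log2$ and $\varphi(1)=0$. The maximum of the first bracket over $r_1$ is $\varphi(d_1)+o(1)$. By the Riemann--Lebesgue lemma, $I(X;\omega_1)=o(1)$ uniformly for $d_1$ bounded away from zero. Likewise, $I(Y;\omega_2)$ and $\mathsf F(s)_{2^-}$ are $o(1)$ uniformly for $d_2$ bounded away from zero.

Suppose that $d_1\ge\varepsilon/2$. The maximum of the second bracket over $r_2$ is then
\[
3\varphi(d_2/3)-2I(Y;\omega_2)+o(1).
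\]
For small $d_2$ this is bounded below by a positive constant, since $I(Y;\omega_2)\le\log2$. For other $d_2$ it equals $3\varphi(d_2/3)+o(1)$. Its minimum is therefore $o(1)$, and it is attained only at $d_2=3-o(1)$.

Consider two parties. By the last paragraph, a best response of party~2 has $r_2=o(1)$. The second bracket then depends on $d_1$ only through a term $o(1)$, so a best response of party~1 has $d_1=1-o(1)$. The iteration that constructs the least equilibrium never leaves this region.

Consider one party. Every $d_1\ge\varepsilon/2$ gives $\max_r\Psi\ge-o(1)$. At $d_1=d_2=0$, both $H(X\mid\omega_1)$ and $H(Y\mid\omega_2)$ are $o(1)$, because $\kappa\sigma_e\to0$. There, $\max_r\Psi\le\log2-2\log2+o(1)<0$. So every dominant solution has $d_1<\varepsilon/2$. Theorem~\ref{thm:main} completes the proof. \hfill$\square$

\section{Conclusions}
For noisy Gaussian feed-forward networks with bounded activations and a generic weak pilot, we determined the optimal error of distributed estimators with subquadratic communication. The optimum is described by the same scalar channels and coupled equations as the exact MMSE estimator. The ownership of the weights decides only which solution is selected: the least one that is dominant for every party. A fixed speaking order selects the corresponding best-response iterate.

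Our results do not cover noiseless layers or unbounded activations. They do not prove achievability without a pilot, or exactness at the exceptional pilot strengths. The trade-off between error and communication at $\Theta(N^2)$ bits also remains open.

\begin{thebibliography}{99}
\bibitem{Manoel} A. Manoel, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, ``Multi-layer generalized linear estimation,'' in \emph{Proc. ISIT}, 2017.
\bibitem{GV} D. Guo and S. Verd\'u, ``Randomly spread CDMA: Asymptotics via statistical physics,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{ZZY} H. Zhang, Q. Zou, and H. Yang, ``Estimation for high-dimensional multi-layer generalized linear model -- Part I: The exact MMSE estimator,'' arXiv:2007.09826.
\bibitem{Barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, 2019.
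\bibitem{Gabrie} M. Gabri\'e \emph{et al.}, ``Entropy and mutual information in models of deep neural networks,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{CX} H.-B. Chen and J. Xia, ``Free energy of multi-layer generalized linear models,'' arXiv:2108.12615.
\bibitem{Reeves} G. Reeves, ``Additivity of information in multilayer networks via additive Gaussian noise transforms,'' in \emph{Proc. Allerton}, 2017.
\bibitem{GB} C. Gerbelot and R. Berthier, ``Graph-based approximate message passing iterations,'' arXiv:2109.11905.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{MW} A. Montanari and A. S. Wein, ``Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation,'' arXiv:2212.06996.
\bibitem{FJSW} D. Fu, C. Jones, Y. Sohn, and A. S. Wein, ``Degree-$o(n)$ optimality of approximate message passing,'' arXiv:2611.35830.
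\bibitem{MWZ} X. Meng, S. Wu, and J. Zhu, ``A unified Bayesian inference framework for generalized linear models,'' arXiv:1712.10288.
\bibitem{Takeuchi} K. Takeuchi, ``Decentralized generalized approximate message-passing for tree-structured networks,'' arXiv:2311.01032.
\bibitem{DJWZ} J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang, ``Optimality guarantees for distributed statistical estimation,'' arXiv:1405.0782.
\bibitem{XR} A. Xu and M. Raginsky, ``Information-theoretic lower bounds on Bayes risk in decentralized estimation,'' arXiv:1607.00550.
\bibitem{Raz} R. Raz, ``Fast learning requires good memory: A time-space lower bound for parity learning,'' in \emph{Proc. FOCS}, 2016; ``A time-space lower bound for a large class of learning problems,'' in \emph{Proc. FOCS}, 2017.
\bibitem{SSV} V. Sharan, A. Sidford, and G. Valiant, ``Memory-sample tradeoffs for linear regression with small error,'' in \emph{Proc. STOC}, 2019.
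\bibitem{DH} R. Dudeja and D. Hsu, ``Statistical-computational trade-offs in tensor PCA and related problems via communication complexity,'' \emph{Ann. Statist.}, 2024.
\bibitem{Chatterjee} S. Chatterjee, ``Spin glasses and Stein's method,'' \emph{Probab. Theory Relat. Fields}, 2010.
\bibitem{EM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{BM} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Relat. Fields}, 2019.
\bibitem{Subag} E. Subag, ``Free energy landscapes in spherical spin glasses,'' arXiv:1804.10576.
\bibitem{BBCR} B. Barak, M. Braverman, X. Chen, and A. Rao, ``How to compress interactive communication,'' in \emph{Proc. STOC}, 2010.
\bibitem{DR} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, 2014.
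\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, 1986.
\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, 1996.
\bibitem{KZZ} T. Kadota, M. Zakai, and J. Ziv, ``Mutual information of the white Gaussian channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, 1971.
\end{thebibliography}

\end{document}
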